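# The Price of Validity in Graph Kernels for Textual Entailment Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailment classifiers can learn rules with variables by comparing pairs of parse trees whose related nodes share placeholders. The similarity $K_{max}$ introduced for this purpose counts matching occurrences of tree fragments under the best correspondence between placeholders. It is not a valid kernel. Zanzotto, Dell'Arciprete and Moschitti replaced it with a valid kernel $K$ on tripartite directed acyclic graphs (tDAGs), and treated the two functions as close to each other.

We study how close to $K_{max}$ any valid kernel can be in the worst case. For tDAGs with $k$ placeholders, which may be repeated, and at most $n$ nodes per tree, the best possible factor is $\exp(\Theta(k\log\min\{k,n/k\}))$, provided that $k$ and $n/k$ exceed an absolute constant. The kernel $K$ attains this up to the constant in the exponent. With no limit on $n$, the best factor is exactly $k!$ and $K$ is exactly optimal. We also normalize $K_{max}$ to $[0,1]$ and show that, on tDAGs of size polynomial in $k$, every valid kernel has additive error at least $1/2-O(\log^2k/k)$, nearly that of a constant. Finally, for every valid kernel, some classification problem that normalized $K_{max}$ solves with a constant gap has margin $2^{-\Omega(k)}$. No complexity assumption is used.

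## 1. Introduction

In textual entailment recognition, an example consists of a text and a hypothesis. To learn a rule such as *feed Y Z* $\rightarrow$ *Y eat Z*, a classifier must know which parts of the two sentences are related. Zanzotto and Moschitti [16, 12] mark these parts with *placeholders* and compare two examples with a tree kernel [7], after choosing the best correspondence between their placeholders. The resulting similarity $K_{max}$ performs well, but it is not positive semidefinite.

Zanzotto, Dell'Arciprete and Moschitti [15] removed this defect. They represent examples as tripartite directed acyclic graphs (tDAGs) and count the fragment pairs that match under *some* correspondence. This gives a valid kernel $K\ge K_{max}$. They describe $K_{max}$ as an approximation of $K$ and compare the two by experiment, but they do not bound the difference. It is therefore natural to ask whether their repair can be improved: does some other valid kernel stay much closer to $K_{max}$?

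In this paper, we answer the question in the worst case. Let each tDAG have $k$ placeholders and at most $n$ nodes per tree. Fragment occurrences are counted without a decay factor, and placeholders may be repeated unless we say otherwise.

- **Multiplicative error.** The best factor within which a valid kernel approximates $K_{max}$ is $\exp(\Theta(k\log\min\{k,n/k\}))$ when $k$ and $n/k$ are large enough, and $K$ attains this order (Theorem 4.2). The factor is at least $(k!)^{1/6-o(1)}$ already for $n=O(k^{5/3})$. For unrestricted $n$ it is exactly $k!$, the factor of $K$ (Theorem 4.3). It remains exponential in $k$ when each placeholder occurs once per tree (Theorem 4.1).
- **Additive error.** The constant kernel $1/2$ approximates normalized $K_{max}$ within $1/2$. On tDAGs of polynomial size, no valid kernel improves on this by more than $O(\log^2k/k)$, while an improvement of $\Omega(\log k/k)$ is possible (Theorem 5.1).
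- **Margin.** Consider separating the tDAGs that are very similar to a prototype under normalized $K_{max}$ from those that are very dissimilar. Every valid kernel has margin $2^{-\Omega(k)}$ for some prototype of polynomial size, and one valid kernel has margin $2^{-O(k\log k)}$ for all prototypes (Theorem 5.2).

The lower bounds apply to all valid kernels, whatever their features and running time.

Section 2 reviews earlier work and Section 3 defines the similarities. Section 4 treats the multiplicative error, and Section 5 treats the additive error and the margin. We discuss the scope of the results in Section 6 and conclude in Section 7.

## 2. Background and related work

### 2.1. Valid kernels and margins

A symmetric function $K'$ on a set $\mathcal X$ is a *valid kernel* if all its finite Gram matrices are positive semidefinite. Equivalently, $K'(x,y)=\langle\psi(x),\psi(y)\rangle$ for a map $\psi$ into a real Hilbert space.

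Suppose that $K'(x,x)\le1$ for all $x$. A classification problem has *margin* $\mu>0$ under $K'$ if there are a unit vector $w$ and a threshold $\theta$ such that $\langle w,\psi(x)\rangle\ge\theta+\mu$ on the positive examples and $\langle w,\psi(x)\rangle\le\theta-\mu$ on the negative ones.

Some families of problems have small margin under every kernel [2], and spectral estimates are a standard way to prove this [8]. Balcan, Blum and Srebro [1] showed that an indefinite similarity can be far more powerful than any kernel. Their similarity is designed for the separation, whereas $K_{max}$ is given in advance.

### 2.2. Similarities defined by a best alignment

Maximizing over alignments often destroys validity. Vert [14] showed this for the optimal assignment kernel, and Kriege, Giscard and Wilson [10] identified base kernels for which validity survives. Mixon and Qaddura [11] characterized the compact groups over which the maximum of an inner product is a valid kernel. These results decide whether a similarity is valid, but do not measure its distance from validity. For $K_{max}$ we know of no earlier quantitative lower bound.

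Our multiplicative measure is modeled on the distortion that Chierichetti et al. [6] introduced for locality sensitive hashing. Positive semidefiniteness is also used to bound that distortion for similarities between permutations [5].

A related literature embeds quotient *metrics* into Hilbert space [9, 3]. In Section 5 we borrow two ideas of Khot and Naor [9]: taking a quotient by a code with large dual distance, and analyzing it through its Fourier coefficients. To realize such a quotient with tDAGs we use parity gadgets in the style of Cai, Fürer and Immerman [4], which were applied to approximate graph isomorphism in [13].

## 3. Comparing tripartite directed acyclic graphs

We use the description of a tDAG as two trees with boxed placeholders [15, Section 3]. Trees are finite, rooted, ordered and labeled, and have at least one internal node. We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$.

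**Definition 3.1.** A *tDAG with $k$ placeholders* is a pair of trees $G=(\tau,\gamma)$ in which each node carries at most one placeholder from $[k]$, and each placeholder occurs in both trees. It is *linear* if each placeholder occurs exactly once in each tree. The set of all tDAGs with $k$ placeholders is $\mathcal G(k)$. Those with at most $n$ nodes per tree form $\mathcal G(k,n)$.

An *occurrence* in a tree is a nonempty connected set of internal nodes. Its *fragment* consists of these nodes and all their children, with their labels and placeholders. A *correspondence* is a permutation $c$ of $[k]$.

Let $K_S(\theta_1,\theta_2,c)$ be the number of pairs of occurrences, one in each tree, such that renaming by $c$ turns the first fragment into the second. This is the tree kernel of [7], with no decay factor, applied after renaming.

**Definition 3.2.** For $G_1=(\tau_1,\gamma_1)$ and $G_2=(\tau_2,\gamma_2)$ in $\mathcal G(k)$, let
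$$K_c(G_1,G_2)=K_S(\tau_1,\tau_2,c)\,K_S(\gamma_1,\gamma_2,c),\qquad K_{max}=\max_cK_c .$$
Thus $K_c$ counts quadruples of occurrences, one in each of the four trees. The value $K(G_1,G_2)$ is the number of quadruples counted by at least one $K_c$.

These are the functions in Equations (21) and (15) of [15]. The kernel $K$ is valid because it is the dot product of the vectors that count pairs of fragments up to a common renaming.

Let $\phi(G)$ be the vector that counts pairs of fragments *with* the names of their placeholders. A correspondence permutes the coordinates of this vector, and
$$K_c(G_1,G_2)=\langle c\,\phi(G_1),\phi(G_2)\rangle. \tag{1}$$
By the Cauchy–Schwarz inequality, $K_{max}(G,G)=\|\phi(G)\|^2$, and the *normalized similarity*
$$\widehat K_{max}(G_1,G_2)=\frac{K_{max}(G_1,G_2)}{\sqrt{K_{max}(G_1,G_1)\,K_{max}(G_2,G_2)}}$$
lies in $[0,1]$.

**Definition 3.3.** The *distortion* $D(\mathcal X)$ of a set $\mathcal X\subseteq\mathcal G(k)$ is the infimum of the numbers $D$ for which some valid kernel $K'$ satisfies
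$$K_{max}\le K'\le D\cdot K_{max}\quad\text{on }\mathcal X\times\mathcal X .$$
We write $D(k,n)=D(\mathcal G(k,n))$.

Rescaling each feature vector preserves validity. Hence replacing $K_{max}$ with $\widehat K_{max}$ does not change the distortion.

## 4. The best multiplicative approximation by a valid kernel

We first bound the factor achieved by $K$ (Section 4.1). We then present the idea behind the lower bounds and apply it to linear tDAGs (Section 4.2). Two further constructions treat tDAGs of bounded size (Section 4.3) and of unrestricted size (Section 4.4).

### 4.1. The factor achieved by $K$

**Lemma 4.1.** On $\mathcal G(k,n)$,
$$K_{max}\le K\le\min\{k!,\;n^4(2en/k)^k\}\cdot K_{max}.$$
On the linear members of $\mathcal G(k,n)$ we also have $K\le n^44^kK_{max}$.

**Proof:**
We have $K_c\le K\le\sum_{c'}K_{c'}$ for every $c$. This gives the lower bound and the factor $k!$.

A quadruple counted by $K_c$ determines its *constraint*, the set of pairs $(a,c(a))$ such that $a$ occurs in one of its two fragments from $G_1$. All quadruples with a given constraint are counted by any one correspondence that extends it. Hence $K$ is at most $K_{max}$ times the number of distinct constraints.

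Fix the roots of the four occurrences, in one of at most $n^4$ ways. The trees are ordered, so each node of $G_1$ can now be matched with at most one node of $G_2$. Therefore all the constraints with these roots are subsets of a single set of at most $2n$ pairs. Each constraint has at most $k$ pairs, and $\sum_{j\le k}\binom{2n}{j}\le(2en/k)^k$. If $G_1$ is linear, that set has at most $2k$ pairs and at most $4^k$ subsets. □

### 4.2. General idea for the lower bounds

#### 4.2.1. Intuitive explanation

Under a valid kernel, two populations of examples cannot both be more similar to each other, on average, than to themselves. Under $K_{max}$ they can.

Suppose that a text and a hypothesis each contain one production, made of a word (0 or 1) and the same three placeholders in random order. In the first population the two words are equal, and in the second they differ. Examples from different populations agree in exactly one word. That production can always be matched, because nothing competes for its placeholders. Examples from the same population agree in both words or in neither. They also have one opportunity for a match on average, but when two opportunities come together they usually require different correspondences, and one is wasted.

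A tree kernel multiplies the contributions of different branches. Independent copies of this example therefore make the imbalance exponential.

#### 4.2.2. Formalization

For finitely supported weights $P,Q:\mathcal X\to[0,\infty)$, put
$$K_{max}(P,Q)=\sum_{G_1,G_2}P(G_1)\,Q(G_2)\,K_{max}(G_1,G_2).$$

**Lemma 4.2.** If $P$ and $Q$ are nonzero, then
$$D(\mathcal X)\ge\frac{K_{max}(P,Q)}{\sqrt{K_{max}(P,P)\,K_{max}(Q,Q)}}.$$

**Proof:**
Let $K'$ and $D$ be as in Definition 3.3, and extend $K'$ to weights in the same way. By the Cauchy–Schwarz inequality,
$$K_{max}(P,Q)^2\le K'(P,Q)^2\le K'(P,P)K'(Q,Q)\le D^2K_{max}(P,P)K_{max}(Q,Q).\qquad\square$$

**Theorem 4.1.** Let $k$ be a multiple of 3, let $n\ge2k$, and let $\mathcal X$ be the set of linear tDAGs in $\mathcal G(k,n)$. Then
$$\tfrac14\,(6/5)^{k/3}\le D(\mathcal X)\le n^44^k.$$

**Proof:**
The upper bound is in Lemma 4.1. For the lower bound, split the placeholders into $g=k/3$ triples. The root of $\tau$ has children $u_1,\dots,u_g$, and these $g+1$ nodes have fixed, distinct labels. The node $u_i$ has four leaves. The first is labeled by a word $b_i\in\{0,1\}$. The others are labeled $Y$ and carry the $i$-th triple in some order. The tree $\gamma$ has the same form, with words $b_i'$ and its own orders. Each tree has $1+5g\le2k$ nodes.

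If $c$ matches $j$ of the productions at $u_1,\dots,u_g$ in two such trees, then $K_S=2^j+j$, which lies between $2^j$ and $2^{j+1}$. Given two such tDAGs, let $m_i\in\{0,1,2\}$ be the largest number of productions containing the $i$-th triple that one correspondence can match. The triples are disjoint, so these maxima are attained simultaneously. Hence
$$\prod_i2^{m_i}\le K_{max}\le4\prod_i2^{m_i}.$$

We define two distributions, with all choices uniform and independent. In both, every order is random. Under $P$, each $(b_i,b_i')$ is $(0,0)$ or $(1,1)$. Under $Q$, it is $(0,1)$ or $(1,0)$.

For one sample from each distribution, every $m_i$ is 1, so $K_{max}(P,Q)\ge2^g$. For two samples from the same distribution, the $m_i$ are independent. With probability $1/2$ neither word agrees and $m_i=0$. Otherwise both agree, and the two productions require independent uniform permutations of the triple. Then $m_i=2$ with probability $1/6$, and $m_i=1$ with probability $5/6$. Thus
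$$\mathbb E\,2^{m_i}=\tfrac12+\tfrac12\left(\tfrac46+\tfrac{10}6\right)=\tfrac53 .$$
Both $K_{max}(P,P)$ and $K_{max}(Q,Q)$ are therefore at most $4(5/3)^g$, and Lemma 4.2 gives the result. □

### 4.3. tDAGs of bounded size

The previous example gains a constant factor per placeholder. To gain more, we let many branches compete for each placeholder.

Fix integers $N\ge k$ and $d\ge2$, and call the elements of $[N]$ *slots*. A partial map $x$ from $[N]$ onto $[k]$ defines a tDAG $G_x=(\tau_x,\gamma)$ as follows.

- The root of $\tau_x$ has children $u_1,\dots,u_N$, without placeholders. If $x(i)$ is undefined, $u_i$ is a leaf. Otherwise a path of $d-1$ further nodes hangs from $u_i$, each carrying $x(i)$.
- The root of $\gamma$ has $k+1$ children. The first $k$ are leaves carrying $1,\dots,k$. The last has one leaf below it, and these two nodes carry no placeholder.

Every node is labeled by its position in its tree. The tree $\tau_x$ has at most $1+Nd$ nodes, and so does $\gamma$. For partial maps $x,y$, let
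$$J(x,y)=\max_c\,\bigl|\{i: x(i)\text{ and }y(i)\text{ are defined and }c(x(i))=y(i)\}\bigr| .$$

**Lemma 4.3.** $\;d^{J(x,y)}\le K_{max}(G_x,G_y)\le3\,d^{J(x,y)+1}$.

**Proof:**
Only occurrences in the same position can match. Suppose that $c$ matches $j$ slots. A matching occurrence that contains the root takes between $0$ and $d-1$ internal nodes from each matched slot, and none from the other slots. Any other matching occurrence is an interval of the $d-1$ internal nodes of a matched slot. Hence
$$K_S(\tau_x,\tau_y,c)=d^j+j\binom d2 .$$
This is at most $d^{j+1}$, since $j\le d^{j-1}$. The tree $\gamma$ has three occurrences, and the fragment of one of them has no placeholder. So $1\le K_S(\gamma,\gamma,c)\le3$. □

Our two populations are now very different. The first fills all $kd$ slots, yet two of its members can match little more than $k$ of them. The second fills only $k$ slots, and two of its members share few. Across the populations, all $k$ shared slots can be matched often enough.

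**Lemma 4.4.** If $d\ge2$, $d^3\le k$ and $n>kd^2$, then
$$D(k,n)\ge\frac1{3d}\left(\frac d{41}\right)^{k/2}.$$

**Proof:**
Take $N=kd$ and divide the slots into $k$ groups of size $d$. Let $P$ give weight $k^{-N}$ to $G_x$ for every total map $x$ from $[N]$ onto $[k]$. Let $Q$ be the distribution of $G_y$, where $y$ is defined on one uniformly chosen slot in each group, independently, and has value $a$ in the $a$-th group.

Fix such a $y$. A fraction $k!/k^k\ge e^{-k}$ of all total maps $x$ are injective on the domain of $y$. These maps are onto and have $J(x,y)=k$. By Lemma 4.3,
$$K_{max}(P,Q)\ge(d/e)^k. \tag{2}$$

For two samples of $Q$, the value $J$ is the number of groups in which they choose the same slot. This happens independently in each group, with probability $1/d$. Thus
$$K_{max}(Q,Q)\le3d\,(2-1/d)^k\le3d\cdot2^k. \tag{3}$$

Finally, $K_{max}(P,P)\le3d\,\mathbb E\,d^{J(x,x')}$ for independent uniform total maps $x,x'$, since including the maps that are not onto only adds nonnegative terms. Call slot $i$ *repeated* if the pair $(x(i),x'(i))$ has appeared at an earlier slot, and let $R$ be the number of repeated slots. A correspondence accepts only $k$ distinct pairs, so $J\le k+R$. Given the earlier slots, a slot is repeated with probability at most $N/k^2=d/k$. Therefore
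$$\mathbb E\,d^R\le(1+d^2/k)^{kd}\le e^{d^3}\le e^k,$$
and
$$K_{max}(P,P)\le3d\,(ed)^k. \tag{4}$$

Lemma 4.2 with (2), (3) and (4) gives $D(k,n)\ge\frac1{3d}\bigl(d/(2e^3)\bigr)^{k/2}$, and $2e^3<41$. □

We can now state the main theorem of this section.

**Theorem 4.2.** There is an absolute constant $C$ such that, for $k\ge C$ and $n\ge Ck$,
$$\log D(k,n)=\Theta\bigl(k\log\min\{k,\,n/k\}\bigr).$$
The upper bound is attained by $K$. Moreover, $D(k,n)\ge(k!)^{1/6-o(1)}$ as $k\to\infty$ with $n>k^{5/3}$.

**Proof:**
Let $m=\min\{k,n/k\}$. For the upper bound, apply Lemma 4.1. If $n\ge k^2$, use $\log k!\le k\log m$. Otherwise use $4\log n+k\log(2em)=O(k\log m)$.

For the lower bound, take $d=\lfloor m^{1/3}\rfloor$ in Lemma 4.4. Once $C$ is so large that $d\ge41^2$, we obtain
$$\log D(k,n)\ge\tfrac k4\log d-\log 3d=\Omega(k\log m).$$
If $n>k^{5/3}$, we may take $d=\lfloor k^{1/3}\rfloor$ instead. This gives $D(k,n)\ge k^{k/6}2^{-O(k)}$. □

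### 4.4. tDAGs of unrestricted size

When the size is unrestricted, we can find the distortion exactly. We need an encoding of finite sets as tDAGs, which will serve again in Section 5.

#### 4.4.1. Encoding sets of blocks

Write $Y_a$ and $Z_a$ for leaves labeled $Y$ and $Z$ that carry the placeholder $a$. A *block* is a word that consists of the letter $\#$ followed by letters from $\{0,1,Y_1,\dots,Y_k\}$. Correspondences act on blocks by renaming. For two sets of blocks, let
$$I(B,B')=\max_c|c(B)\cap B'|.$$

**Lemma 4.5.** Given $k,\ell,M$ and $0<\varepsilon\le1$, there are a number $\sigma>0$ and a tDAG $G_B\in\mathcal G(k)$ for every set $B$ of $M$ blocks of length $\ell$, such that
$$I(B,B')\le K_{max}(G_B,G_{B'})/\sigma\le I(B,B')+\varepsilon, \tag{5}$$
$$\bigl|\widehat K_{max}(G_B,G_{B'})-I(B,B')/M\bigr|\le\varepsilon. \tag{6}$$
The trees are binary, use six labels, and have size polynomial in $k,\ell,M$ and $1/\varepsilon$.

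**Proof:**
The *comb* of a word $w_1\cdots w_T$ has nodes $v_1,\dots,v_{T+1}$ labeled $X$, where for $i\le T$ the children of $v_i$ are the leaf $w_i$ and $v_{i+1}$. Its occurrences correspond to intervals of the word. Hence $K_S$ for two combs is the sum, over all pairs of starting positions, of the length of the longest common prefix after renaming.

Let $L=k^3+\lceil54M^4\ell^2/\varepsilon\rceil$. For a set $B=\{b_1,\dots,b_j\}$ with $1\le j\le M$, listed in any fixed order, let $\theta_B$ be the comb of
$$Z_1\cdots Z_k\;b_1^L\,b_2^L\cdots b_j^L .$$
We call each $b_i^L$ a *run*. We now estimate $K_S(\theta_B,\theta_{B'},c)$.

Consider two starting positions inside runs. Let $\rho,\rho'\in[L\ell]$ be the numbers of letters that remain in these runs, including the starting letters. Call the pair *aligned* if $c$ maps the first block to the second and $\rho\equiv\rho'\pmod\ell$. An aligned pair contributes at least $\min\{\rho,\rho'\}$. These minima add up to $\Lambda\,|c(B)\cap B'|$, where
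$$\Lambda=\sum_{\rho\equiv\rho'\ (\mathrm{mod}\ \ell)}\min\{\rho,\rho'\}\ \ge\ \ell\sum_{i=1}^Li^2\ \ge\ \ell L^3/3 .$$
The rest of the sum comes from three kinds of pairs.

1. *Pairs with $\rho<\ell$, $\rho'<\ell$ or $\rho=\rho'$.* There are at most $3M^2L\ell^2$ of them, and each contributes at most $ML\ell$.
2. *The other pairs inside runs.* There are at most $(ML\ell)^2$ of them. Any $\ell$ consecutive letters of a run determine its block and the offset, because $\#$ occurs once in a block. So a pair that is not aligned contributes less than $\ell$. For an aligned pair with, say, $\rho<\rho'$, the second word repeats its block after $\rho$ letters, while the first ends or changes block. The pair thus contributes less than $\min\{\rho,\rho'\}+\ell$.
3. *Pairs with a position in $Z_1\cdots Z_k$.* These contribute only if both positions lie there. Their total is at most $k^2(k+ML\ell)\le2ML^2\ell$.

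The excess is at most $6M^3L^2\ell^3\le\eta\Lambda$, where $\eta=18M^3\ell^2/L\le\varepsilon/(3M)$. Therefore
$$|c(B)\cap B'|\le K_S(\theta_B,\theta_{B'},c)/\Lambda\le|c(B)\cap B'|+\eta .$$

Let $B_0=\{\#0^{\ell-1}\}$, $G_B=(\theta_B,\theta_{B_0})$ and $\sigma=\Lambda^2$. Since $(I+\eta)(1+\eta)\le I+3M\eta$ for $I\le M$, we obtain (5). Inequality (6) follows because $I(B,B)=M$. □

#### 4.4.2. The exact distortion

**Theorem 4.3.** For every $k\ge2$, $D(\mathcal G(k))=k!$, and $K$ attains this value. More precisely, there is an absolute constant $C$ such that $D(k,n)\ge k!/(1+\varepsilon)$ whenever $0<\varepsilon\le1$ and $n\ge(k!/\varepsilon)^C$.

**Proof:**
Lemma 4.1 gives the upper bound. For the lower bound, take a square grid of side $g=\lceil(2\,k!/\varepsilon)^2\rceil$. For a cell and a permutation $\pi$ of $[k]$, form the block consisting of $\#$, a fixed-length binary name of the cell, and $Y_{\pi(1)}\cdots Y_{\pi(k)}$.

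To sample from $P$, choose a uniform row and an independent uniform permutation for each of its cells. Encode the resulting $g$ blocks by Lemma 4.5, with accuracy $\varepsilon/(2\,k!)$. Define $Q$ in the same way using columns.

A row and a column share one cell, whose two blocks can always be matched. Thus $K_{max}(P,Q)\ge\sigma$.

Samples from different rows have $I=0$. For two samples from the same row, each cell is matched by exactly one correspondence, and these $g$ correspondences are independent and uniform. If $n_c$ of them equal $c$, then
$$\mathbb E\,I=\mathbb E\max_cn_c\le\frac g{k!}+\Bigl(\sum_c\operatorname{Var}n_c\Bigr)^{1/2}\le\frac g{k!}+\sqrt g .$$
The rows coincide with probability $1/g$, so
$$\frac{K_{max}(P,P)}{\sigma}\le\frac1{k!}+\frac1{\sqrt g}+\frac{\varepsilon}{2\,k!}\le\frac{1+\varepsilon}{k!}.$$
The same holds for $Q$. Lemma 4.2 gives the bound on the distortion, and Lemma 4.5 gives the bound on the size. □

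## 5. Additive error and margin analysis

A large multiplicative error might affect only pairs with tiny normalized similarity. In this section we show that valid kernels also fail to reproduce the contrast between similarities near 1 and similarities near 0. We begin with the kernels that will show our bounds to be nearly tight.

### 5.1. Valid kernels for the powers of $\widehat K_{max}$

We combine two standard operations, tensor powers and pooling by Euclidean norms.

**Lemma 5.1.** For every integer $j\ge1$ there is a valid kernel $T_j$ on $\mathcal G(k)$ with $T_j(G,G)=1$ and
$$\widehat K_{max}^{\,j}\le T_j\le k!\,\widehat K_{max}^{\,j}.$$

**Proof:**
Let $z(G)=(\phi(G)/\|\phi(G)\|)^{\otimes j}$. This is a nonnegative unit vector, and correspondences permute its coordinates. For each orbit $O$ of coordinates, let $\psi(G)_O$ be the Euclidean norm of $z(G)$ restricted to $O$. Then $\psi(G)$ is a unit vector. Let $T_j$ be the kernel defined by $\psi$.

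Write $z_i=z(G_i)$. By (1), $\max_c\langle cz_1,z_2\rangle=\widehat K_{max}(G_1,G_2)^j$. The Cauchy–Schwarz inequality on each orbit gives $\langle cz_1,z_2\rangle\le T_j(G_1,G_2)$ for every $c$. Conversely, any two coordinates of an orbit are related by some correspondence, so
$$T_j(G_1,G_2)\le\sum_O\|z_1|_O\|_1\,\|z_2|_O\|_1\le\sum_c\langle cz_1,z_2\rangle.\qquad\square$$

### 5.2. A family of tDAGs built from a code

Let $k$ be large and $r=\lfloor k/2\rfloor$. Choose $q=2^h$ with $2\le q\le r$, and put
$$V=\mathbb F_2^h,\qquad N=rq,\qquad t=\lceil16\ln r\rceil,\qquad\Delta=\frac r{200h}\ge1 .$$
For a vector $a$, let $|a|$ be its number of nonzero coordinates. We need a code in which each coordinate depends on only $t$ bits, since this keeps the tDAGs small.

**Lemma 5.2.** For $r$ large enough, there are $u_{ij}\in[r]$ and $v_{ij}\in V$, for $i\in[N]$ and $j\in[t]$, with the following property. Define $H:\mathbb F_2^r\to V^N$ by $H(s)_i=\sum_js_{u_{ij}}v_{ij}$. Then for every $a\in V^N$ with $1\le|a|\le\Delta$, the linear form $s\mapsto a\cdot H(s)$ is nonzero.

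**Proof:**
Choose all $u_{ij}$ and $v_{ij}$ independently and uniformly, and fix $a$ with $|a|=w\ge1$. The average of $(-1)^{a\cdot H(s)}$ over $s$ is 1 if the form is zero, and 0 otherwise. For fixed $s$, the expectation of this sign over the random choices is $(1-|s|/r)^{wt}$. So the form is zero with probability
$$\mathbb E_s(1-|s|/r)^{wt}\le(3/4)^{wt}+\Pr_s\bigl[\,|s|<r/4\,\bigr]\le r^{-4w}+e^{-r/8},$$
by Hoeffding's inequality.

At most $(Nq)^w\le r^{3w}$ vectors have $|a|=w$. The number with $|a|\le\Delta$ is at most
$$(eNq/\Delta)^\Delta=(200\,e\,h\,q^2)^\Delta\le e^{8h\Delta}=e^{r/25}.$$
The total probability of failure is thus at most $1/(r-1)+e^{r/25-r/8}<1$. □

Fix such a map $H$. The case $|a|=1$ shows that $v_{i1},\dots,v_{it}$ span $V$ for each $i$.

Name $2r$ of the placeholders $(u,\beta)$, with $u\in[r]$ and $\beta\in\mathbb F_2$. For $i\in[N]$ and $z\in\mathbb F_2^t$, the block $b(i,z)$ consists of $\#$, a fixed-length binary name of $i$, and the pairs of letters
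$$Y_{(u_{ij},\,z_j)}\;Y_{(u_{ij},\,z_j+1)}\qquad(j=1,\dots,t).$$
For $x\in V^N$, let
$$B_x=\Bigl\{b(i,z):\ i\in[N],\ \sum_jz_jv_{ij}=x_i\Bigr\}.$$
This set has $2^t/q$ blocks for each $i$, and $M=r2^t=k^{O(1)}$ blocks in all. In this section, $G_x$ denotes the tDAG that Lemma 4.5 assigns to $B_x$ with $\varepsilon=1/k$. Its size is $k^{O(1)}$.

**Lemma 5.3.** Let $A(x,y)=\frac1N\max_s|\{i:x_i+H(s)_i=y_i\}|$. Then
$$|\widehat K_{max}(G_x,G_y)-A(x,y)|\le1/k.$$

**Proof:**
Let $c_s$ send $(u,\beta)$ to $(u,\beta+s_u)$, and fix the remaining placeholder if $k$ is odd. It sends $b(i,z)$ to $b(i,z')$, where $z'_j=z_j+s_{u_{ij}}$. Hence it sends all the blocks of $B_x$ with index $i$ into $B_y$ if $x_i+H(s)_i=y_i$, and none of them otherwise.

Now let $c$ be any correspondence. Set $s_u=1$ exactly when $c$ exchanges $(u,0)$ and $(u,1)$. If $c$ sends $b(i,z)$ into $B_y$, the image has index $i$, so $c$ preserves the set $\{(u_{ij},0),(u_{ij},1)\}$ for every $j$. Then $c$ and $c_s$ agree on $b(i,z)$. Thus $c_s$ matches at least as many blocks as $c$. It follows that $I(B_x,B_y)/M=A(x,y)$, and (6) applies. □

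We compare a uniform $x\in V^N$ with a near point and a far point. For $0<\alpha<1$, the near point is
$$y^+=x+H(s)+\xi .$$
Here $s$ is uniform, and each $\xi_i$ is drawn uniformly from $V$ with probability $\alpha$ and set to $0$ otherwise. The far point $y^-$ is uniform in $V^N$. All these choices are independent.

Since $A(x,y^+)\ge1-|\xi|/N$, linearity of expectation and Chernoff's bound give
$$\mathbb E\,A(x,y^+)\ge1-\alpha,\qquad\Pr[A(x,y^+)<1-2\alpha]\le e^{-\alpha N/3}. \tag{7}$$
For each fixed $s$, the number of agreements between $x+H(s)$ and $y^-$ is binomial with mean $r$. Hence $\mathbb E\,e^{NA(x,y^-)}\le2^re^{(e-1)r}\le e^{5r/2}$. The inequalities of Jensen and Markov give
$$\mathbb E\,A(x,y^-)\le3/q,\qquad\Pr[A(x,y^-)>3/q]\le e^{-r/2}. \tag{8}$$
So $\widehat K_{max}$ separates the two points clearly. The next lemma shows that inner products of bounded vectors do not.

**Lemma 5.4.** For any maps $f,g$ from $V^N$ to a real Hilbert space,
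$$\bigl|\mathbb E\,\langle f(x),\,g(y^+)-g(y^-)\rangle\bigr|\le e^{-\alpha\Delta}\max\|f\|\,\max\|g\| .$$

**Proof:**
Expand $f$ and $g$ in the characters $(-1)^{a\cdot x}$, with vector coefficients $\hat f(a)$ and $\hat g(a)$. Then $\mathbb E\langle f(x),g(y^-)\rangle=\langle\hat f(0),\hat g(0)\rangle$, while
$$\mathbb E\langle f(x),g(y^+)\rangle=\sum_a\lambda_a\langle\hat f(a),\hat g(a)\rangle,\qquad\lambda_a=(1-\alpha)^{|a|}\,\mathbb E_s(-1)^{a\cdot H(s)} .$$
We have $\lambda_0=1$. By Lemma 5.2, $\lambda_a=0$ for $1\le|a|\le\Delta$. For all other $a$, $0\le\lambda_a\le e^{-\alpha\Delta}$. The Cauchy–Schwarz inequality and Parseval's identity complete the proof. □

### 5.3. Additive error

**Theorem 5.1.** There is an absolute constant $C$ such that the following holds for $k\ge C$.

1. Every valid kernel on $\mathcal G(k,k^C)$ differs from $\widehat K_{max}$ by at least $\frac12-C\frac{\ln^2k}k$ on some pair.
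2. Some valid kernel on $\mathcal G(k)$ differs from $\widehat K_{max}$ by at most $\frac12-\frac{\ln k}{32k}$ on every pair.

**Proof:**
For the first part, let $q$ be the largest power of two not exceeding $r$, and let $\alpha=(\ln k)/\Delta=O(\ln^2k/k)$. Suppose that a valid kernel with feature map $\psi$ has error at most $E\le1/2$ on every pair. Then $\|\psi(G)\|^2\le3/2$. Apply Lemma 5.4 with $f(x)=g(x)=\psi(G_x)$. Together with Lemma 5.3, (7) and (8), it gives
$$\Bigl(1-\alpha-\frac1k-E\Bigr)-\Bigl(\frac3q+\frac1k+E\Bigr)\le\frac32e^{-\alpha\Delta}=\frac3{2k}.$$
Since $q>r/2$, we obtain $E\ge\frac12-O(\ln^2k/k)$.

For the second part, let $\eta=\frac{\ln k}{32k}$ and $\lambda=k^{-1/2}$, and consider the valid kernel
$$K'=\tfrac12-\eta+\lambda T_{2k}.$$
Fix a pair of tDAGs and let $m$ be its normalized similarity. If $m\ge\lambda$, then $\lambda T_{2k}\le\lambda\le m$. If $m<\lambda$, then
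$$\lambda T_{2k}\le\lambda\,k!\,m^{2k}\le m\,k!\,\lambda^{2k}\le m.$$
In both cases $K'-m\le\frac12-\eta$.

The inequality $m-K'\le\frac12-\eta$ is immediate if $m\le1-2\eta$. Otherwise it follows from $m\le1$ and
$$\lambda T_{2k}\ge\lambda(1-2\eta)^{2k}\ge\lambda e^{-8\eta k}=k^{-3/4}\ge2\eta.\qquad\square$$

### 5.4. Margin

A kernel could have values unlike those of $\widehat K_{max}$ and still solve the same classification problems with a good margin. We rule this out for the simplest such problems.

**Definition 5.1.** The *$\delta$-prototype problem* of a tDAG $G_0$ has as positive examples the tDAGs $G$ with $\widehat K_{max}(G_0,G)\ge1-\delta$, and as negative examples those with $\widehat K_{max}(G_0,G)\le\delta$.

One evaluation of $\widehat K_{max}$ solves each of these problems with gap $1-2\delta$.

**Theorem 5.2.** There are absolute constants $C,C_1,C_2>0$ with the following property. Let $0<\delta\le1/4$, let $\kappa=\delta/\ln(1/\delta)$, and let $k$ be large enough in terms of $\delta$.

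1. Let $K'$ be a valid kernel on $\mathcal G(k,k^C)$ with $K'(G,G)\le1$. If all $\delta$-prototype problems in this set have margin $\mu$ under $K'$, then $\mu\le\exp(-C_1\kappa k)$.
2. Under some valid kernel on $\mathcal G(k)$ with unit diagonal, all $\delta$-prototype problems have margin $\exp(-C_2\kappa k\ln k)$.

**Proof:**
For the first part, let $q$ be the least power of two with $q\ge6/\delta$, and let $\alpha=\delta/4$. We may assume $q\le r$ and $1/k\le\delta/2$. Note that $\alpha N/3\ge r/2$. By Lemma 5.3, (7) and (8), with probability at least $1-2e^{-r/2}$ the tDAG $G_{y^+}$ is positive and $G_{y^-}$ is negative for the prototype $G_x$.

Let $\psi$ be the feature map of $K'$, and let $w_x$ be a unit vector that achieves margin $\mu$ for $G_x$. The quantity $\langle w_x,\psi(G_{y^+})-\psi(G_{y^-})\rangle$ is at least $2\mu$ on the above event, and it is always at least $-2$. Lemma 5.4, with $f(x)=w_x$ and $g(y)=\psi(G_y)$, gives
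$$2\mu\,(1-2e^{-r/2})-4e^{-r/2}\le e^{-\alpha\Delta}.$$
Hence $\mu\le5e^{-\alpha\Delta}$ for large $k$. Since $h=O(\ln(1/\delta))$, we have $\alpha\Delta=\delta r/(800h)=\Omega(\kappa k)$.

For the second part, use $T_j$ with
$$j=\left\lceil\frac{\ln(2\,k!)}{\ln((1-\delta)/\delta)}\right\rceil,$$
and let $w$ be the feature vector of the prototype. By Lemma 5.1, positive examples score at least $(1-\delta)^j$, and negative examples score at most $k!\,\delta^j\le\frac12(1-\delta)^j$. The margin is at least $\frac14(1-\delta)^j\ge\frac14e^{-2\delta j}$, and $\delta j=O(\kappa k\ln k)$. □

## 6. Discussion

The results both support and limit the approach of [15]. As a valid substitute for $K_{max}$, the kernel $K$ has the best possible factor on tDAGs of unrestricted size. For bounded size, it is best up to a constant in the exponent, in the range of Theorem 4.2. However, the passage from $K_{max}$ to a valid kernel is a large change in the worst case, however it is made.

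Our examples are artificial, so they do not conflict with the accuracy measured in [15]. Theorem 5.2 concerns margins and does not by itself bound the accuracy of a learner. The constructions of Sections 4.2 and 4.3 use nodes of large arity and many labels. No fragment occurs twice in any of their trees, so their lower bounds also hold if distinct fragments are counted in place of occurrences. The constructions of Sections 4.4 and 5 use binary trees with six labels, but they rely on counting occurrences. Only Theorem 4.1 covers linear tDAGs.

Two gaps remain. The first is the constant in the exponent for tDAGs of polynomial size. For $K$ itself the factor is $(k!)^{1-o(1)}$ already at $n=2k^2+1$. To see this, apply Lemma 4.3 with $d=2$, slots $(a,b)\in[k]^2$, $x(a,b)=a$ and $y(a,b)=b$. Each correspondence matches its own set of $k$ slots, so $K\ge k!$, while $K_{max}\le6\cdot2^k$. For arbitrary valid kernels our lower bound is $(k!)^{1/6-o(1)}$, and we do not know whether some kernel achieves an exponent below 1. The second gap is the factor $\log k$ between the two parts of Theorem 5.1, and likewise between the exponents in Theorem 5.2.

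## 7. Conclusions

We have measured how well the best-correspondence similarity on tDAGs can be imitated by valid kernels. When $k$ and $n/k$ are large, the optimal factor is $\exp(\Theta(k\log\min\{k,n/k\}))$. Without a size limit it is exactly $k!$. The kernel of Zanzotto, Dell'Arciprete and Moschitti meets both bounds. After normalization, on tDAGs of polynomial size, every valid kernel has a worst-case error close to that of a constant, and an exponentially small margin on some prototype problem. It would be useful to identify conditions, satisfied by real parse trees, under which a much closer valid kernel exists.
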